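# Planning Diffuse Packing Markets with Equal Payoffs or Bilateral Deals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Golovin's Stochastic Packing-Market Planning problem (SPMP), a planner advertises deals of size at most $k$, executes a disjoint family of those that are accepted, and pays compensation for the rest. Golovin gave an $O(k)$ approximation. We ask how much of this loss remains in a *$\delta$-diffuse* market, where each deal has probability at most $\delta$ and the deals containing any given pair of elements have total probability at most $\delta$.

Suppose every deal has payoff $1$ and compensation $\rho>0$, and $\delta$ is small enough in terms of $k$, $\rho$ and $\epsilon$. We give a polynomial time algorithm with ratio $(1+\epsilon)\max\{1,\ln^2(1+1/\rho)\}$. In particular, such markets can be planned almost optimally, for every $k$, once $\rho\ge 1/(e-1)\approx0.582$.

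For $k=2$, with arbitrary payoffs and compensation at most payoff, we obtain the ratio $1+O(\delta^{1/65})$ as $\delta\to0$. In that setting a ratio of $1+\Omega(\delta^2)$ is **NP**-hard.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Stochastic Optimization, Set Packing, Overbooking, Random Hypergraphs

## 1. INTRODUCTION

A seller overbooks because most offers are declined. Too few offers leave capacity idle, while too many oblige the seller to compensate customers who cannot be served. When offers are bundles, this tradeoff is entangled with a hard packing problem.

Consider a travel site that proposes trips, each consisting of a customer, two seats, a room and a car. Any one proposal is a long shot, and any one seat is offered with many different rooms and customers. The usual hard instances of set packing, in which every deal is certain, look nothing like this. We ask whether markets of long shots are easier to plan.

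We use the model of Golovin [11]. There is a ground set $V$ and a family $\mathcal D$ of distinct nonempty subsets of size at most $k$, called *deals*. Deal $S$ has a probability $p(S)>0$, a payoff $w(S)\ge0$ and a compensation $c(S)\ge0$. The planner *notifies* some deals, and each notified deal *arrives* independently with its probability. The planner then executes pairwise disjoint arrivals, earns their payoffs, and pays the compensation of every other arrival. Let $\mathrm{OPT}$ be the best expected profit, with unlimited computation in both stages.

Call a vector $x\ge0$ on $\mathcal D$ *$\delta$-diffuse* if $x(S)\le\delta$ for all $S$ and $\sum_{S\ni u,v}x(S)\le\delta$ for all distinct $u,v\in V$. A market is $\delta$-diffuse if $p$ is. The total probability at a single element is unrestricted.

**Our Contributions.** Our main result concerns diffuse markets with unit payoffs and a common compensation $\rho$ (Theorem 3.1). For $\rho\ge1/(e-1)$, their optimal profit is asymptotically the value of a convex program with one variable per element, and an efficient algorithm attains it. The compensation is what makes this possible. It keeps the arrivals sparse enough for a local rule to pack them almost optimally. For smaller $\rho>0$ the ratio still does not depend on $k$.

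The difficulty is to show that no denser plan does better. For this we prove an upper bound on the expected packing size for every diffuse vector of bounded degree, with no symmetry assumption (Theorem 2.1).

For $k=2$ we allow arbitrary payoffs. We replace the unit capacities in Golovin's linear program by exponentially distributed ones, and show that the result is asymptotically exact (Theorem 4.1). This gives a near-optimal planner when $c\le w$ and $\delta$ is small (Corollary 4.2). A loss polynomial in $\delta$ is unavoidable unless $\mathbf P=\mathbf{NP}$ (Theorem 5.1).

### 1.1 Related Work.

Golovin [11] obtained the ratio $4k/(1-\rho/2)$ when $c\le\rho w$ and $\rho\le1$. We know of no better published guarantee for diffuse markets. With $p\equiv1$, SPMP contains unweighted $k$-Set Packing, which is hard to approximate within $\Omega(k/\log k)$ [12]. Diffuseness is the small-codegree condition of Kahn [14]. His rounding theorem does not apply to the arrivals, which here form a hypergraph of bounded average degree.

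Work on stochastic matching and packing mostly seeks few queries that compete with querying everything [4, 7]. Blum, Gupta, Procaccia and Sharma [5] study the best query set under a budget of two queries per vertex. For graphs with vanishing probabilities, Nuti and Vondrák [18] showed that the optimal contention resolution constant is about $0.544$. Their bound is a worst-case constant, whereas we need the value of each instance. The constraints of Huang and Shu [13] for online matching can be read as a one-sided form of our exponential capacities.

The formulas we use come from the cavity method. Limits for matchings in sparse random graphs are due to Karp and Sipser [15] and Aldous [1], with extensions in [2, 6, 8]. Our second stage is a form of Karp–Sipser leaf removal, and its analysis uses the potential method from correlation decay (see [16]). The function in Theorem 2.1 is the replica symmetric expression for hypergraph matching (compare [17]). Its proof uses interpolation, in the tradition of Franz and Leone [9] and Bayati, Gamarnik and Tetali [3]. Those arguments treat homogeneous ensembles. We remove the need for homogeneity by a sampling argument in the style of Goldreich, Goldwasser and Ron [10].

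**Notations and Conventions.** We write $\mathcal D_v$ for the deals containing $v$, $S-v$ for $S\setminus\{v\}$, $\ell(S)=\sum_{v\in S}\ell_v$, and $|x|=\sum_Sx(S)$. The *degree* of $v$ is $x(\mathcal D_v)=\sum_{S\ni v}x(S)$. Let $\mathcal E(x)$ be the expected maximum weight of a packing when each $S$ arrives independently with probability $x(S)$. To *run* a plan $x\le p$ is to notify each $S$ independently with probability $x(S)/p(S)$. Golovin's linear program has value
$$Z^*=\max\{w\cdot x:\ 0\le x\le p,\ x(\mathcal D_v)\le1\ \ \forall v\}.$$
The next fact is a variant of his analysis.

FACT 1.1. *If $c\le\rho w$, then $\mathrm{OPT}\ge Z^*/(4k(1+\rho))$.*

PROOF. Let $x$ attain $Z^*$. Run $\beta x$ with $\beta=1/(2k(1+\rho))$, and execute the arrivals that meet no other. A given arrival meets another with probability at most $k\beta$. The profit is therefore at least $\beta(1-k\beta(1+\rho))Z^*$. □

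## 2. EXPECTED PACKING SIZE

In this section all weights are $1$. Define
$$g(t)=1-(1+t)e^{-t},\qquad \Psi(\ell,x)=\sum_vg(\ell_v)+\sum_Sx(S)e^{-\ell(S)}.$$

THEOREM 2.1. *For all $k,\Lambda,\epsilon>0$ there is $\delta>0$ with the following property. If $x$ is $\delta$-diffuse and all degrees are at most $\Lambda$, then $\mathcal E(x)\le\Psi(\ell,x)+\epsilon|x|$ for every $\ell\in\mathbb R_{\ge0}^V$.*

For the proof, let each $S$ arrive a Poisson number of times, with rate $x(S)$. This lowers the expected packing size by at most $\delta|x|$. From now on we allow repeated and empty deals, and use only the pair condition of diffuseness.

Put $a_v=e^{-\ell_v}$. To *release* $v$ is to replace every deal $S\ni v$ by $S-v$ and multiply its rate by $a_v$. Releasing increases no degree and no pair sum. After all elements are released, only empty deals remain, and the expected packing size is $\sum_Sx(S)e^{-\ell(S)}$. So we must show that releasing $v$ lowers the value by at most about $g(\ell_v)$.

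We release elements in batches. Let $U\subseteq V$ meet each deal in at most one element, and condition on the arrivals that miss $U$. For $\sigma\subseteq V\setminus U$, let $H(\sigma)$ be the size of their largest packing that avoids $\sigma$. For $v\in U$ define two random functions of $\sigma$:

- $A_v(\sigma)$ indicates whether a Poisson sample of $\mathcal D_v$ with rates $x$ contains a deal $S$ with $S-v\subseteq\sigma$.
- $R_v(\sigma)$ counts such deals in a Poisson sample of $\mathcal D_v$ with rates $a_vx$.

For $X\in\{A,R\}$ and $\mu\in\mathbb Z_{\ge0}^U$, let
$$F_X(\mu)=\mathbf E\max_\sigma\Big[H(\sigma)+\sum_{v\in U}\sum_{i=1}^{\mu_v}X_{v,i}(\sigma)\Big],$$
where the $X_{v,i}$ are independent copies of $X_v$.

Before $U$ is released, the expected packing size is at most $F_A(\mathbf 1)$: take $\sigma$ to be the union of the sets $S-v$ used by a packing. Afterwards it is at least $F_R(\mathbf 1)$ minus the expected number of intersecting pairs of shortened deals, since we may discard one deal from each such pair.

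We first compare $A$ and $R$ for an element with many identical copies.

LEMMA 2.2. *Let $H$ be any integer-valued function, let $U=\{v\}$, and put $\lambda=x(\mathcal D_v)$. For $m\ge1$,*
$$F_A(m)\le F_R(m)+m\,g(\ell_v)+\lambda^2+2\lambda^{3/2}\sqrt{m-1}.$$

PROOF. Write $a=a_v$. Let $f(j,s)$ be the expected maximum of $H$ plus $j$ copies of $A_v$ plus the counting function of a sample with rates $sx$. Thus $F_A(m)=f(m,0)$ and $F_R(m)=f(0,ma)$.

Let $Y\in[0,\lambda]$ be the total rate, under $x$, of deals $S\ni v$ such that $S-v$ lies in some maximizer. Since all values are integers,
$$f(j+1,s)-f(j,s)=\mathbf E[1-e^{-Y}],\qquad \partial_sf(j,s)=\mathbf EY.$$
The tangent to $1-e^{-Y}$ at $\ell_v$ is $g(\ell_v)+aY$. Hence
$$f(j+1,s)\le f(j,s)+g(\ell_v)+a\,\partial_sf(j,s).$$

Given their number, the sampled deals are i.i.d. So $\partial_sf(j,s)$ is the mean of a fixed $[0,\lambda]$-valued function of a Poisson$(s\lambda)$ variable. For $s\in[ia,(i+1)a]$, the total variation distance between Poisson$(s\lambda)$ and Poisson$(ia\lambda)$ is at most $\lambda$. For $i\ge1$ it is also at most $\sqrt{\lambda/i}$, by Pinsker's inequality. Therefore $a\,\partial_sf(j,ia)$ exceeds $f(j,(i+1)a)-f(j,ia)$ by at most $\lambda^2$ if $i=0$, and by at most $\lambda^{3/2}/\sqrt i$ otherwise. Sum over $i=0,\dots,m-1$ with $j=m-1-i$. □

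In our market no two elements need be alike. The next lemma shows that diffuseness lets us create copies at little cost.

LEMMA 2.3. *Fix $k,\Lambda,m$ and $\gamma>0$, and let $|V|\le n$. Let the $\mu_v$ be independent, equal to $m$ with probability $1/m$ and to $0$ otherwise. If $\delta$ is small enough in terms of $k,\Lambda,m,\gamma$, then $|F_X(\mathbf 1)-\mathbf EF_X(\mu)|\le\gamma n$ for every $H$ and both choices of $X$.*

PROOF. *Interpolation.* Replace $\max_\sigma[\cdot]$ by $\beta^{-1}\ln\sum_\sigma e^{\beta[\cdot]}$, which changes it by at most $n/\beta$. Give each $v$ one original function and $\mu_v$ further copies. Independently switch on each original with probability $t$ and each further copy with probability $1-t$. Let $f(t)$ be the resulting expectation. We must bound $|f(1)-f(0)|$.

Let $\langle\cdot\rangle$ denote the average over $\sigma$ with weights proportional to $e^{\beta[\cdot]}$. Put $G_v=\mathbf E\,\beta^{-1}\ln\langle e^{\beta X_v}\rangle\in[0,\Lambda]$, where the expectation is over a fresh $X_v$ only. A function that is switched off is independent of $\langle\cdot\rangle$. Differentiating gives
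$$f'(t)=\mathbf E\sum_{v\in U}\xi_vG_v,\qquad \xi_v=\frac{\mathbf 1[\text{original of }v\text{ is off}]}{1-t}-\frac{\#\{\text{further copies of }v\text{ that are off}\}}{t}.$$
The $\xi_v$ are independent, with mean $0$ and $\mathbf E|\xi_v|\le2$. In particular $|f'|\le2\Lambda n$. For $t\in[\kappa,1-\kappa]$ we also have $|\xi_v|\le m/\kappa$. The $G_v$ depend on $\xi$, so we show that they range over a small family.

*Finitely many samples.* For $\vec\sigma=(\sigma^1,\dots,\sigma^r)$ define the deterministic quantity
$$\Gamma_v(\vec\sigma)=\mathbf E\,\beta^{-1}\ln\Big(\frac1r\sum_{i=1}^re^{\beta X_v(\sigma^i)}\Big)\in[0,\Lambda].$$
Draw the $\sigma^i$ independently from $\langle\cdot\rangle$. If $X_v$ is built from $j$ deals, then $1\le e^{\beta X_v}\le e^{\beta j}$. Using the empirical average therefore changes $\beta^{-1}\ln\langle e^{\beta X_v}\rangle$ by at most $\min\{j,e^{\beta j}/(\beta\sqrt r)\}$ in expectation. As $j$ is Poisson with mean at most $\Lambda$, we get $|G_v-\langle\Gamma_v\rangle|\le\zeta_r$. Here $\zeta_r$ depends only on $r,\beta,\Lambda$, and tends to $0$ as $r\to\infty$.

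*A small net.* The *pattern* of $S\ni v$ is $\{i:S-v\subseteq\sigma^i\}$. Let $Y_{v,J}$ be the total rate of deals in $\mathcal D_v$ with pattern $J$. The expression inside $\Gamma_v$ depends only on the number of sampled deals of each pattern, and one more deal changes it by at most $1$. So $\Gamma_v$ is a function of $(Y_{v,J})_J$ that is $1$-Lipschitz in the $\ell_1$ norm.

Sample $T\subseteq V\setminus U$ at rate $\eta$. Estimate $Y_{v,J}$ by summing $x(S)\eta^{-|S-v|}$ over the deals of pattern $J$ with $S-v\subseteq T$. This estimate is unbiased. Only deals sharing an element other than $v$ are correlated, so its variance is at most $\eta^{-2k}\Lambda k\delta$. By Markov's inequality, each $\vec\sigma$ admits a set $T$ with $|T|\le3\eta n$ whose total error, over all $v$ and $J$, is at most $\Delta n$, where
$$\Delta=3\cdot2^r\eta^{-k}\sqrt{\Lambda k\delta}.$$
The estimates are determined by $T$ and the sets $\sigma^i\cap T$. There are at most $M=(e2^r/3\eta)^{3\eta n}$ possibilities. Thus the vectors $(\Gamma_v(\vec\sigma))_{v\in U}$ have an $\ell_1$-net of radius $2\Delta n$ and size at most $M$.

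By the maximal form of Hoeffding's inequality, for $t\in[\kappa,1-\kappa]$,
$$|f'(t)|\le2\zeta_rn+\frac m\kappa\Big(2\Delta n+\Lambda\sqrt{2n\ln M}\Big).$$
Choosing $\beta,\kappa,r,\eta,\delta$, in that order, makes the total error at most $\gamma n$. □

PROOF OF THEOREM 2.1. Implied constants depend on $k$ and $\Lambda$. First release, one at a time, the elements of original degree at most $\tau$. By Lemma 2.2 with $m=1$, each release lowers the value by at most $g(\ell_v)+2x(\mathcal D_v)^2$, intersecting pairs included. These errors sum to at most $2k\tau|x|$. The number of remaining elements is $n\le k|x|/\tau$.

Split them uniformly at random into $L$ classes. The deals with two elements in one class have expected total rate $O(n/L)$. For a class $U$ and $u\notin U$, let $\lambda_u(U)$ be the rate of deals that contain $u$ and meet $U$. Writing $x_{uv}$ for the pair sums,
$$\mathbf E\sum_U\sum_{u\notin U}\lambda_u(U)^2\le\sum_u\sum_{v,v'\ne u}x_{uv}x_{uv'}\Pr[v,v'\text{ share a class}]=O(n/L+\delta n).$$
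Fix a partition meeting both bounds, and delete the deals with two elements in one class. The deletion costs at most their total rate.

Now release the classes in turn. The displayed sum bounds the expected total number of intersecting pairs. For each class, apply Lemma 2.3, then Lemma 2.2 to one element at a time (absorbing the other functions into $H$), then Lemma 2.3 again. This gives
$$F_A(\mathbf 1)\le F_R(\mathbf 1)+\sum_{v\in U}g(\ell_v)+O(n/\sqrt m)+2\gamma n.$$
The total error is $(\delta+2k\tau)|x|+n\cdot O(1/L+\delta+L/\sqrt m+L\gamma)$. Choose $\tau,L,m,\gamma,\delta$ in that order. □

## 3. THE MAIN ALGORITHM

Let $w\equiv1$, $c\equiv\rho>0$ and $\theta=\rho/(1+\rho)$. If we run $x$ and execute a packing $P$, the expected profit is $(1+\rho)(\mathbf E|P|-\theta|x|)$. Define
$$D_\theta(\ell)=\sum_vg(\ell_v)+\sum_Sp(S)\big(e^{-\ell(S)}-\theta\big)_+,\qquad D^*_\theta=\inf_{\ell\ge0}D_\theta(\ell).$$
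If $\theta\ge1/e$, we may restrict to $\ell\in[0,1]^V$. There $D_\theta$ is convex, because $g''(t)=(1-t)e^{-t}$.

THEOREM 3.1. *For all $k,\rho,\epsilon>0$ there are $\delta,\gamma>0$ and an integer $d$ such that the following holds on $\delta$-diffuse markets with $w\equiv1$ and $c\equiv\rho$. The algorithm in Figure 1 runs in polynomial time, and its expected profit $\mathrm{ALG}$ satisfies*
$$\mathrm{OPT}\le(1+\epsilon)\max\{1,\ln^2(1+1/\rho)\}\cdot\mathrm{ALG}.$$
*If $\rho\ge1/(e-1)$, then also $\mathrm{OPT}=(1\pm\epsilon)(1+\rho)D^*_\theta$.*

> **First-Stage.** Put $\theta'=\max\{\theta,1/e\}+\gamma$ and
> $$K(\ell,x)=\Psi(\ell,x)-\theta'|x|-\gamma\sum_Sx(S)^2/p(S).$$
> Find the plan $0\le x\le p$ that maximizes $\min_{\ell\in[0,1]^V}K(\ell,x)$, and run it.
>
> **Second-Stage.** There are no bids in round $0$. In round $t+1\le2d$, an arrival $S$ *bids* on $u\in S$ if no other arrival bid on an element of $S-u$ in round $t$. Each element that receives a bid in an even round *picks* one of its bidders from the earliest such round. Execute the picked deals.

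**Figure 1: The algorithm for equal payoffs.**

The quadratic term makes the first-stage objective strongly concave. The ellipsoid method therefore finds $x$ to exponentially small error in polynomial time. We absorb this error into $\epsilon$.

### 3.1 Analysis

Take $\gamma$ small enough that $\theta'+\gamma<1$. The function $K$ is convex in $\ell$ and concave in $x$, so the plan belongs to a saddle point $(\ell,x)$. We first show that the plan is sparse.

LEMMA 3.2. *For every $v$, $\ell_v=\sum_{S\ni v}x(S)e^{-\ell(S-v)}$. If $x(S)>0$, then $\ell(S)<1$ and $\sum_{v\in S}x(\mathcal D_v)\le c_0$, where $c_0=\ln(1/\theta')/\theta'<e$.*

PROOF. Optimality in $x$ shows that $x(S)>0$ implies $e^{-\ell(S)}\ge\theta'>1/e$. The derivative of $K$ in $\ell_v$ is $\ell_ve^{-\ell_v}-\sum_{S\ni v}x(S)e^{-\ell(S)}$. It is nonpositive if $\ell_v=0$. If $\ell_v=1$, the sum vanishes and the derivative is positive. So at a minimizer it is zero, which is the first claim.

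It follows that $\theta'x(\mathcal D_v)\le\ell_v$. Sum this over $v\in S$ and use $\ell(S)\le\ln(1/\theta')$. □

LEMMA 3.3. *The picked deals form a packing $P$. Moreover $|P|$ is at least the number of elements with a bid in round $2d$, minus $\sum(|S|-1)$ over the arrivals $S$ on whose elements no other arrival bids in round $2d$.*

PROOF. The update rule reverses inclusion and starts from no bids. So the bids of even rounds increase with the round, and every bid of an even round is also made in every odd round.

Suppose $v$ picks $S$ from round $t$, $v'$ picks $S'\ne S$ from round $t'$, and $u\in S\cap S'$. Then $v\ne v'$. If $u=v$, then $S$ bids on $u$ in round $t'-1$, which prevents the bid of $S'$ on $v'$. So $u\ne v$, and likewise $u\ne v'$.

Since $S$ bids on $v$ in round $t$, the deal $S'$ does not bid on $u$ in round $t-1$. Thus an arrival other than $S'$ bid on some $u'\in S'-u$ in round $t-2$. That bid recurs in round $t'-1$, which forces $u'=v'$. Hence $t'\le t-2$. By symmetry $t\le t'-2$, a contradiction.

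For the count, suppose two elements pick $S$. Each element of $S$ then has no other bidder in some odd round, and hence none in round $2d$. Such a deal is overcounted at most $|S|-1$ times. □

LEMMA 3.4. *If $d$ is large enough and then $\delta$ is small enough, in terms of $k$ and $\gamma$, then $\mathbf E|P|\ge\Psi(\ell,x)-\gamma|x|$.*

PROOF. Define $\ell^0=0$ and $\ell^{t+1}_u=\sum_{S\ni u}x(S)e^{-\ell^t(S-u)}$. Consider the branching process in which an element $u$ spawns Poisson$(x(S))$ copies of each $S\ni u$, each with fresh copies of its other elements. By induction, the number of children that bid on $u$ in round $t$ is Poisson$(\ell^t_u)$.

Couple this process with a breadth-first exploration of the arrivals to depth $2d$. Suppose we explore $u$ after seeing $j$ elements. The coupling can fail through the Poisson approximation, through a deal containing $u$ and another seen element, or through two new deals sharing a second element. By diffuseness these have total probability $O_k(j\delta)$. Degrees are below $e$, so the size of the explored tree has second moment $O_{k,d}(1)$.

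Starting from a deal conditioned to arrive, the coupling therefore fails with probability $O_{k,d}(\delta)$. Starting from an element $v$, the bound improves to $O_{k,d}(\delta\,x(\mathcal D_v))$. Indeed, the errors at the root carry this factor, and later errors require an arrival at $v$. Lemma 3.3 now gives
$$\mathbf E|P|\ge\sum_v\big(1-e^{-\ell^{2d}_v}\big)-\sum_S(|S|-1)x(S)e^{-\ell^{2d}(S)}-O_{k,d}(\delta)|x|.\tag{3.1}$$

Next we show that $\ell^t$ converges to $\ell$. For $x(S)>0$ put $r^t(S,u)=\sqrt{\ell^t(S-u)}$. Each coordinate of $r^{t+1}$ has the form $(\sum_i\kappa_ie^{-r_i^2})^{1/2}$, where the $r_i$ are coordinates of $r^t$ and $\sum_i\kappa_i\le c_0$ by Lemma 3.2. By Cauchy–Schwarz, the gradient of this function has $\ell_1$ norm
$$\frac{\sum_i\kappa_ir_ie^{-r_i^2}}{(\sum_i\kappa_ie^{-r_i^2})^{1/2}}\le\Big(\sum_i\kappa_ir_i^2e^{-r_i^2}\Big)^{1/2}\le\sqrt{c_0/e}<1.$$
So the iteration contracts in the maximum norm. By Lemma 3.2 its fixed point is $\sqrt{\ell(S-u)}\le1$. It follows that $|\ell^{t+1}_v-\ell_v|\le x(\mathcal D_v)(c_0/e)^{t/2}$.

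Replacing $\ell^{2d}$ by $\ell$ in (3.1) thus costs $O_k((c_0/e)^{d-1})|x|$. The resulting main term equals $\Psi(\ell,x)$, because $\sum_S|S|\,x(S)e^{-\ell(S)}=\sum_v\ell_ve^{-\ell_v}$. □

PROOF OF THEOREM 3.1. By Lemma 3.4,
$$\frac{\mathrm{ALG}}{1+\rho}\ge\Psi(\ell,x)-(\theta+\gamma)|x|\ge K(\ell,x)\ge D_{\theta'+\gamma}(\ell).$$
The last step holds because $x$ maximizes $K(\ell,\cdot)$, and each coordinate could have been $0$ or $p(S)$.

Put $\theta''=\theta'+\gamma$ and $t=\ln\theta/\ln\theta''\ge1$. From $g(s)=\int_0^sue^{-u}\,du$ we get $g(ts)\le t^2g(s)$. Also $(u^t-\theta)_+\le t(u-\theta'')_+$ for $u\in[0,1]$. Hence
$$D^*_\theta\le D_\theta(t\ell)\le t^2D_{\theta''}(\ell)\le t^2\,\mathrm{ALG}/(1+\rho).\tag{3.2}$$

Now let $x^*$ equal $p$ on an optimal set of notified deals, and $0$ elsewhere. Withdrawing a deal cannot help. So each notified deal, given that it arrives, lies in every maximum packing with probability at least $\theta$. Two deals containing $v$ cannot both do so, and therefore $x^*(\mathcal D_v)\le1/\theta$. For small $\delta$, Theorem 2.1 gives
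$$\frac{\mathrm{OPT}}{1+\rho}=\mathcal E(x^*)-\theta|x^*|\le D^*_\theta+\gamma|x^*|.\tag{3.3}$$
By Fact 1.1, $|x^*|\le Z^*/\theta\le4k(1+\rho)\mathrm{OPT}/\theta$. As $\gamma\to0$, we have $t\to\max\{1,\ln(1+1/\rho)\}$. Both claims follow from (3.2), (3.3) and $\mathrm{ALG}\le\mathrm{OPT}$. □

## 4. BILATERAL DEALS

Let $k=2$ and let the weights be arbitrary. Give each singleton deal a private second element, so that the deals form a simple graph.

We give each vertex $m$ equally likely *levels*. Level $i$ has capacity $b_i=m\int_{(i-1)/m}^{i/m}\ln(1/s)\,ds$, which discretizes an exponential variable of mean $1$. Note that $b_1=1+\ln m$ and $b_m\ge1/2m$. With the convention $z_{uv}(i,j)=z_{vu}(j,i)$, let $\Phi_m(x)$ be the value of
$$\begin{aligned}\text{maximize}\quad&\sum_{uv}\frac{w_{uv}}{m^2}\sum_{i,j}z_{uv}(i,j)\\ \text{subject to}\quad&0\le z_{uv}(i,j)\le x_{uv}&&\forall\,uv,i,j\\ &\frac1m\sum_v\sum_jz_{uv}(i,j)\le b_i&&\forall\,u,i.\end{aligned}\tag{4.1}$$

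THEOREM 4.1. *If all $x_{uv}\le\delta<1$ and $m=\lceil\delta^{-1/64}\rceil$, then $|\mathcal E(x)-\Phi_m(x)|=O(\delta^{1/65})\,\Phi_m(x)$, with an absolute implied constant.*

COROLLARY 4.2. *In a $\delta$-diffuse market with $k=2$ and $c\le\rho w$, expected profit $(1-O((1+\rho)^2\delta^{1/65}))\,\mathrm{OPT}$ can be obtained in time polynomial in the input size and $1/\delta$.*

PROOF. Use the weights $w+c$. Running $x$ and executing a maximum weight matching earns $\mathcal E(x)-c\cdot x$. Maximizing $\Phi_m(x)-c\cdot x$ over $0\le x\le p$ is a single linear program. The $b_i$ average to $1$, so $\Phi_m(x)\le(1+\rho)Z^*$. Apply Theorem 4.1 and Fact 1.1. □

We prove Theorem 4.1 through the dual. For functions $y_u:(0,1)\to\mathbb R_{\ge0}$, put
$$B(y)=\sum_u\int y_u(s)\ln\tfrac1s\,ds+\sum_{uv}x_{uv}\iint\big(w_{uv}-y_u(s)-y_v(t)\big)_+\,ds\,dt.$$
By LP duality, $\Phi_m(x)$ is the minimum of $B$ over functions that are constant on each of the $m$ intervals. Other functions gain little.

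LEMMA 4.3. *Every $y$ satisfies $B(y)\ge e^{-2\zeta}\Phi_m(x)$, where $\zeta=(3+\ln m)/m$.*

PROOF. Assign to $s<e^{-\zeta}$ level $1$ with probability $1/m$, and level $1+\lceil(m-1)se^\zeta\rceil$ otherwise. Larger $s$ get no level. Each level then has total measure $e^{-\zeta}/m$. Since $b_{i+1}\le\ln(m/i)$, the mean capacity at $s$ is at most $b_1/m+2/m+\ln(1/(se^\zeta))=\ln(1/s)$.

Averaging an optimal $z$ over these assignments gives functions $\hat z_{uv}(s,t)\in[0,x_{uv}]$. They have value $e^{-2\zeta}\Phi_m(x)$ and satisfy $\sum_v\int\hat z_{uv}(s,t)\,dt\le\ln(1/s)$. Now integrate the inequality
$$w\hat z\le(y_u+y_v)\hat z+x\,(w-y_u-y_v)_+.\tag{4.2}$$
□

### 4.1 A Perturbed Market

Discard edges with $x_{uv}w_{uv}=0$ and isolated vertices. Put $\Omega=w\cdot x$ and $W_u=2\delta^{-1/4}\sum_vx_{uv}w_{uv}$. Fix $\alpha\in[0,1]$ and draw the following independent variables:

- The edge weight $\omega_{uv}$ is uniform on $[w_{uv},(1+\alpha)w_{uv}]$ with probability $x_{uv}$, and is $0$ otherwise.
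- The reward $h_u$ for leaving $u$ unmatched is uniform on $[0,W_u]$ with probability $\sqrt\delta$, and is $0$ otherwise.

Then $\sum_u\mathbf Eh_u=2\delta^{1/4}\Omega$. Let $N$ be the best total value of a matching, rewards included. Let $N_u$ and $N_{uv}$ be the same with the indicated vertices deleted. Optimal matchings are taken to use only edges with $\omega>0$. Define
$$X_u=N-N_u,\quad X_u^v=N_v-N_{uv},\quad \Theta_{uv}=N-N_{uv},\quad C_{uv}=X_u^v+X_v^u,\quad I_{uv}=X_u-X_u^v.$$
Thus $\Theta_{uv}=X_u+X_v^u=C_{uv}+I_{uv}$.

Let $\mathcal G_u$ consist of the variables not attached to $u$ or its edges. Let $F_u$ be the distribution function of $X_u$ given $\mathcal G_u$, and put $\pi_{uv}(t)=\Pr[\omega_{uv}>t]$. We have $X_u=\max\{h_u,\max_v(\omega_{uv}-X_v^u)\}$, and $\mathcal G_u$ determines each $X_v^u$. Hence for $t\ge0$,
$$F_u(t)\le\exp\Big(-\sum_v\pi_{uv}(t+X_v^u)\Big).\tag{4.3}$$

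The rewards ensure that the two ends of a typical edge barely affect each other.

LEMMA 4.4. *Let $j_{uv}=\mathbf E\min\{w_{uv},|I_{uv}|\}$. Then $J:=\sum_{uv}x_{uv}j_{uv}\le5\delta^{1/4}\Omega$.*

PROOF. Fix $u$ and take optimal matchings for $N$ and $N_u$. On a component of their symmetric difference that avoids $u$, the two have equal value. So we may assume that they differ by at most one path, starting at $u$. Where it exists, $\partial N/\partial h_v$ indicates that $v$ is unmatched, and likewise for $N_u$. Apart from $u$, only the far end of the path can differ in this respect. So almost surely
$$\sum_{v\ne u:\ h_v>0}|\partial X_u/\partial h_v|\le1.$$
Put $T_{uv}=\int_0^{W_v}|\partial X_u/\partial h_v|\,dh_v$. Taking expectations gives $\sum_v\sqrt\delta\,\mathbf ET_{uv}/W_v\le1$.

Suppose all edge weights at $v$ are at most $W_v$. Then raising $h_v$ to $W_v$ turns $X_u$ into $X_u^v$, so $|I_{uv}|\le T_{uv}$. By Markov's inequality the supposition fails with probability at most $\delta^{1/4}$. Name the ends of each edge so that $W_v\le W_u$, and use $x_{uv}\le\delta$. This gives $J\le\delta^{1/4}\Omega+\sqrt\delta\sum_uW_u=5\delta^{1/4}\Omega$. □

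### 4.2 Analysis

LEMMA 4.5. *$\inf_yB(y)\le\mathcal E(x)+22\delta^{1/4}\Omega$.*

PROOF. Take $\alpha=0$ and let $y_u$ be the quantile function of $F_u$. This $y$ is random, and we bound $\mathbf EB(y)$.

The term of vertex $u$ equals $\int_0^\infty(1-F_u+F_u\ln F_u)\,dt$. By (4.3), its expectation is at most
$$\mathbf EX_u-\sum_vx_{uv}\,\mathbf E(w_{uv}-\Theta_{uv})_+.$$

The term of edge $uv$ has expectation $x_{uv}\mathbf E(w_{uv}-\tilde X_u-\tilde X_v)_+$. Here $\tilde X_u$ is $X_u$ with the variables at $u$ resampled, and $\tilde X_v$ comes from a separate resampling at $v$. Define $\tilde X_u^v$ and $\tilde X_v^u$ from the same resamplings. Each of the pairs $(\tilde X_u,\tilde X_u^v)$, $(\tilde X_v,\tilde X_v^u)$ and $(\tilde X_u^v,\tilde X_v^u)$ has the same law as it does without tildes. So this expectation is at most $x_{uv}(\mathbf E(w_{uv}-C_{uv})_++2j_{uv})$. Altogether,
$$\mathbf EB(y)\le\sum_u\mathbf EX_u-\sum_{uv}x_{uv}\mathbf E(w_{uv}-C_{uv})_++4J.$$

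In an optimal matching, an unmatched vertex has $X_u=h_u$, and a matched edge has $X_u+X_v=w_{uv}+(w_{uv}-C_{uv})$. Since $C_{uv}$ is independent of $\omega_{uv}$,
$$\sum_u\mathbf EX_u\le\mathbf EN+\sum_{uv}x_{uv}\mathbf E(w_{uv}-C_{uv})_+.$$
Hence $\mathbf EB(y)\le\mathbf EN+4J$. Finally, $\mathbf EN\le\mathcal E(x)+2\delta^{1/4}\Omega$. □

LEMMA 4.6. *Let each $y_u$ be nondecreasing and at most $\bar y_u$, and put $\bar\Omega=\sum_{uv}x_{uv}(\bar y_u+\bar y_v)$. Then $\mathcal E(x)\le B(y)+14\delta^{1/16}(\Omega+\bar\Omega)$.*

PROOF. By a limit we may assume $\bar y_u>0$. Take $\alpha=\delta^{1/16}$ and $d_u=\alpha^2\bar y_u$, and put $Z_{uv}=\pi_{uv}(\Theta_{uv}+d_u+d_v)\in[0,x_{uv}]$.

If $uv$ is in the optimal matching, then $\omega_{uv}$ is at least the value that $\Theta_{uv}$ takes when $\omega_{uv}=0$. That value is independent of $\omega_{uv}$, and equals $\Theta_{uv}$ with probability at least $1-\delta$. So $uv$ is matched with probability at most $\mathbf E\pi_{uv}(\Theta_{uv})+\delta x_{uv}$. The function $\pi_{uv}$ has Lipschitz constant $x_{uv}/(\alpha w_{uv})$ on $[0,\infty)$. Therefore
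$$\mathcal E(x)\le\mathbf EN\le\sum_{uv}w_{uv}\mathbf EZ_{uv}+4\alpha\Omega+\alpha\bar\Omega.$$

Attach to $u$ a further independent variable $\xi_u$, uniform on $[0,d_u]$. Let $\hat F_u$ be the distribution function of $X_u+\xi_u$ given $\mathcal G_u$, and put $s_u=\hat F_u(X_u+\xi_u)$. Then $s_u$ is uniform on $(0,1)$ and independent of $\mathcal G_u$. Since $s_u\le F_u(X_u+d_u)$, inequality (4.3) gives $\sum_vZ_{uv}\le\ln(1/s_u)$. By (4.2),
$$\sum_{uv}w_{uv}\mathbf EZ_{uv}\le\sum_u\int y_u(s)\ln\tfrac1s\,ds+\sum_{uv}x_{uv}\mathbf E\big(w_{uv}-y_u(s_u)-y_v(s_v)\big)_+.$$

The right side would equal $B(y)$ if $s_u$ and $s_v$ were independent. Given an edge $uv$, define $s_u'$ like $s_u$, with $X_u^v$ in place of $X_u$. It is uniform and determined by $\mathcal G_v$, so it is independent of $s_v$.

Put $\kappa=\min\{1,|I_{uv}|/d_u\}$. The two conditional distribution functions are $1/d_u$-Lipschitz and differ by at most $\mathbf E[\kappa\mid\mathcal G_u]$. Hence $\mathbf E|s_u-s_u'|\le2\mathbf E\kappa$. Distinguishing whether $s_u'\le s_u+\alpha$, we get
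$$\mathbf E\min\{w_{uv},(y_u(s_u')-y_u(s_u))_+\}\le\alpha\bar y_u+\min\{w_{uv},\bar y_u\}\frac{2\mathbf E\kappa}{\alpha}\le\alpha\bar y_u+\frac{2j_{uv}}{\alpha^3}.$$
So replacing $s_u$ by $s_u'$ in every edge term costs at most $\alpha\bar\Omega+10\alpha\Omega$, by Lemma 4.4. □

PROOF OF THEOREM 4.1. The quantity $\Omega$ may far exceed $\Phi:=\Phi_m(x)$, so we thin the instance before applying each lemma.

For the lower bound, take an optimal $z$ and put $x'_{uv}=\max_{i,j}z_{uv}(i,j)\le x_{uv}$. Then $\Phi_m(x')=\Phi$ and $w\cdot x'\le m^2\Phi$. Lemmas 4.3 and 4.5 give
$$\mathcal E(x)\ge\mathcal E(x')\ge(e^{-2\zeta}-22\delta^{1/4}m^2)\Phi.$$

For the upper bound, take an optimal dual solution $y$. Sorting the values of $y_u$ increasingly does not increase $B$, so assume they are sorted. Let $f_u$ be the least value of $y_u$. Keep only the edges with $w'_{uv}:=w_{uv}-f_u-f_v>0$, and give them weight $w'$. This lowers $\mathcal E$ by at most $\sum_uf_u$. In the new instance, $B(y-f)=\Phi-\sum_uf_u$.

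The contribution of the level pair $(1,1)$ to $B(y)$ shows that $w'\cdot x\le m^2\Phi$. By complementary slackness, $z_{uv}(1,1)=x_{uv}$ on the kept edges, so the new degrees are at most $mb_1$. Also $\sum_u\max y_u\le m\Phi/b_m\le2m^2\Phi$. Lemma 4.6 now gives
$$\mathcal E(x)\le\big(1+14\delta^{1/16}(m^2+2m^3b_1)\big)\Phi.$$
Both relative errors are $O(\delta^{1/64}\log(2/\delta))$. □

## 5. HARDNESS OF APPROXIMATION

We use the following consequence of Petrank's theorem on bounded three-dimensional matching [19]. There is $\gamma_0>0$ for which the next problem is **NP**-hard. Given triples on $n$ points, with each point in at most three triples, decide whether there is an exact cover or every disjoint family misses at least $\gamma_0n$ points.

THEOREM 5.1. *There is $C>0$ such that, for every sufficiently small fixed $\delta$, it is **NP**-hard to approximate SPMP within $1+C\delta^2$ on $\delta$-diffuse bipartite graphs with $c\le w$.*

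PROOF. The *core* graph has a vertex for each point and two vertices $T,T'$ for each triple. Join $T$ to its points by edges with parameters $(a,b)=(1,3)$, and to $T'$ by an edge with $(a,b)=(3,9/2)$. Put $q=\delta/3$. A core edge has probability $aq$, compensation $1-qb/a$ and payoff $1+qb/a$.

Attach to each core vertex $\lceil3\ln(1/q)/\delta\rceil$ pendant edges with probability $\delta$, payoff $1/2$ and no compensation. We may assume these are all notified. A core vertex has no pendant arrival with probability at most $q^3$.

Fix the notified core edges, and let the *load* of a vertex be the sum of their values $a$ at that vertex. Put
$$Q=\sum_{\text{points }i}(\mathrm{load}(i)-1)^2+\sum_T(\mathrm{load}(T)-3)^2.$$
Let $Q_0$ be its value when no core edge is notified. Let $\Sigma$ be the sum of $aa'$ over adjacent pairs of notified core edges. Expanding the squares gives $(Q_0-Q)/2=\sum b-\Sigma$.

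Under the weights $w+c$, a core edge gains exactly $1$ over two pendant edges. The core has bounded degree, so its arrivals have expected matching number $q\sum a-q^2\Sigma+O(q^3n)$. The expected sum of $c$ over all arrivals is $q\sum a-q^2\sum b$. With $n'\le3n$ core vertices, the profit is therefore
$$n'/2+q^2(Q_0-Q)/2+O(q^3n).$$

An exact cover gives $Q=0$: its triples take their three point edges, and the other triples take $TT'$.

Conversely, call a vertex *bad* if it contributes to $Q$. Consider the triples that take all three point edges and have no bad point. They are disjoint. A point that they miss is bad, lies in a bad triple, or shares a triple with a bad point. So they miss at most $7Q$ points, and $Q\ge\gamma_0n/7$ in a negative instance.

The two cases differ in profit by $\Omega(q^2n)$, out of a total of $O(n)$. □

## 6. APPLICATIONS

**Excess Capacity Markets.** Take an idealized travel market with $k=5$ and $w\equiv c\equiv1$. Let every $5$-subset of $n$ elements be a deal, with equal probabilities that sum to $1$ at each element. The market becomes diffuse as $n\to\infty$.

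By convexity and symmetry, $D_{1/2}$ is minimized at $\ell_v=(\ln2)/5$. Theorem 3.1 gives $\mathrm{OPT}\sim2g((\ln2)/5)\,n\approx0.0175n$, whereas $Z^*=0.2n$. A near-optimal plan lets about $0.24$ deals arrive per element. The algorithm of [11] lets $0.1$ arrive.

## 7. CONCLUSIONS AND OPEN PROBLEMS

Sufficiently diffuse markets can be planned almost optimally in two settings. One has any fixed deal size, equal payoffs, and a common compensation of at least $1/(e-1)$ times the payoff. The other has bilateral deals, arbitrary payoffs, and a bounded ratio of compensation to payoff. We leave three questions open.

1. **The threshold.** At $\rho=1/(e-1)$, both our convexity argument and our contraction argument reach their limits. We have not shown that planning becomes hard below this value. Does it, for large $k$?
2. **Unequal payoffs.** For $k\ge3$, which conditions on $w$ and $c$ allow a near-optimal plan?
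3. **Rates.** We have given no explicit bound on $\delta$ in Theorem 3.1. For $k=2$, the correct exponent of $\delta$ lies between $1/65$ and $2$. What is it?

## 8. REFERENCES

[1] D. Aldous. The $\zeta(2)$ limit in the random assignment problem. *Random Struct. Algorithms*, 2001.

[2] T. Ameen, F. Sentenac, and S. H. Yu. Flexibility allocation in random bipartite matching markets: exact matching rates and dominance regimes. arXiv:2604.02295, 2026.

[3] M. Bayati, D. Gamarnik, and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.*, 2013.

[4] S. Behnezhad. Stochastic matching with polynomial degree. arXiv:2611.03367, 2026.

[5] A. Blum, A. Gupta, A. Procaccia, and A. Sharma. Harnessing the power of two crossmatches. In *EC*, 2013.

[6] C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probab. Theory Related Fields*, 2013.

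[7] S. Dughmi, Y. H. Kalayci, and N. Patel. On sparsification of stochastic packing problems. arXiv:2211.07829, 2022.

[8] N. Enriquez, M. Liu, L. Ménard, and V. Perchet. Optimal unimodular matchings. arXiv:2407.03141, 2024.

[9] S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.*, 2003.

[10] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[11] D. Golovin. Stochastic packing-market planning. In *EC*, 2007.

[12] E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity*, 2006.

[13] Z. Huang and X. Shu. Online stochastic matching, Poisson arrivals, and the natural linear program. In *STOC*, 2021.

[14] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Struct. Algorithms*, 1996.

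[15] R. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *FOCS*, 1981.

[16] L. Li, P. Lu, and Y. Yin. Correlation decay up to uniqueness in spin systems. In *SODA*, 2013.

[17] O. Martin, M. Mézard, and O. Rivoire. Random multi-index matching problems. *J. Stat. Mech.*, 2005.

[18] P. Nuti and J. Vondrák. Towards an optimal contention resolution scheme for matchings. In *IPCO*, 2023.

[19] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
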